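# A Short Proof of the Page Curve for Bulk Eigenstates of the Complex Ginibre Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cipolloni and Kudler-Flam found that biorthogonal eigenstates of a complex Ginibre Hamiltonian have a heavy-tailed entanglement spectrum and an entanglement entropy of order one. We give a short rigorous proof, at a fixed energy $|z|<1$ and with both subsystem dimensions tending to infinity. The reduced density matrix is exactly a trace-normalized product of two Gaussian matrices, biased by a random power of the modulus of its trace. The entropy then follows from the orthogonality of Slater determinants. The original restriction $N_A\ll N_B$ is needed only to approximate the state by a shifted Ginibre matrix. We obtain the spectrum at every limiting ratio of the dimensions, and the limiting mean and variance of the entropy do not depend on that ratio. The variance is of order one, as predicted, but its value has to be corrected.

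---

*Introduction.*—A typical eigenstate of a Hermitian random Hamiltonian is almost maximally entangled [1]. Cipolloni and Kudler-Flam [2] discovered that the picture changes without Hermiticity: for the Ginibre ensemble, the Page curve levels off at a constant determined by the energy. This Letter proves their result by an exact computation.

Let $H$ be an $N\times N$ Ginibre matrix, with i.i.d. centered complex Gaussian entries of variance $1/N$. It acts on $\mathcal H_A\otimes\mathcal H_B$, and we abbreviate the dimensions as $n=N_A$ and $m=N_B$, so that $N=nm$. Choose an eigenvalue uniformly at random, with unit right and left eigenvectors $u$ and $v$. The reduced density matrix and its entropy [2,3] are

$$
\rho_A=\frac{\operatorname{Tr}_B|u\rangle\langle v|}{\langle v|u\rangle},\qquad 
S=-\sum_{\lambda\in\operatorname{Spec}\rho_A}\lambda\log|\lambda| .
$$

Since $\rho_A$ and $\rho_B$ have the same nonzero eigenvalues, we take $2\le n\le m$. We write $\gamma_a$ for a Gamma variable with density $t^{a-1}e^{-t}/\Gamma(a)$, $\gamma$ for Euler's constant, and $\psi=\Gamma'/\Gamma$. Gamma variables in a product are independent. The symbol $O_{\mathbb P}$ denotes a bound in probability, and implicit constants may depend on the energy $z$.

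**Theorem.** *Fix $|z|<1$ and condition the chosen eigenvalue to equal $z$. Let $n\to\infty$ with $m\ge n$, and put $R=\sqrt{(1-|z|^2)/\gamma_2}$.*

*(a) If $n/m\to0$, then on a suitable probability space, in operator norm,*

$$
\rho_A=\frac{\mathbb 1}{n}+R_N\Big(M-\frac{\operatorname{Tr}M}{n}\mathbb 1\Big)+O_{\mathbb P}\big(\sqrt{n/m}\big). \tag{1}
$$

*Here $M$ is an $n\times n$ Ginibre matrix, $R_N$ is independent of $M$, and $R_N\to R$ in law.*

*(b) If $n/m\to\alpha\in[0,1]$, the empirical eigenvalue distribution of $\rho_A$ converges in law, for the weak topology, to the random measure with density*

$$
\frac{\mathbf 1_{|\lambda|<R}}{\pi R^2\sqrt{(1-\alpha)^2+4\alpha|\lambda|^2/R^2}} . \tag{2}
$$

*Hence the averaged distribution of $\lambda/\sqrt{1-|z|^2}$ converges weakly to the measure whose planar density at modulus $x$ is*

$$
\mu_\alpha(x)=\frac1\pi\int_0^{x^{-2}}\frac{t^2e^{-t}\,dt}{\sqrt{(1-\alpha)^2+4\alpha tx^2}} . \tag{3}
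$$

*(c) With no condition on $n/m$,*

$$
\mathbb E S=\frac{1-\gamma-\log(1-|z|^2)}{2}+O(1/n), \tag{4}
$$

$$
\mathbb E|S-\mathbb ES|^2\longrightarrow\frac{\pi^2-6}{24}+\frac{1-|z|^2}{4}. \tag{5}
$$

For $1\ll n\ll m$, Eqs. (1)–(4) give the structure, spectrum and Page curve of [2]. The term $\operatorname{Tr}M/n$ in (1) is absent there. It vanishes in operator norm, but it enforces $\operatorname{Tr}\rho_A=1$ and affects the fluctuations of $S$. Thus (5) gives $0.411$ at $z=0$, where [2] reports $0.906$. The supplemental material accounts for the difference.

The derivation in [2] combines Hermitization, Dyson Brownian motion for eigenvectors, the overlap theorem of Bourgade–Dubach and Fyodorov [4,5], a central limit approximation of $\rho_A$, and the fluctuation theorem of Rider and Virág [6]. Its passage from a deterministic spectral parameter to an eigenvalue is supported numerically. A sequel [7] uses unitary invariance and Weingarten calculus to treat matrix elements of observables rigorously. Related entropies of random transition matrices are studied in [8,9]. We know of no earlier complete proof of (3) or (4).

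Of these tools we need only unitary invariance. From random matrix theory we take two classical joint eigenvalue densities, those of Ginibre [10] and Osborn [11], which we state where they are used. Part (a) also uses a textbook norm bound. Parts (b) and (c) do not depend on (a), so we never have to control how non-Hermitian eigenvalues respond to a perturbation.

*Structure of Reduced Density Matrix.*—Let $X,Y$ be independent $n\times m$ matrices of i.i.d. standard complex Gaussians. In the Hermitian problem, the reduced state is $XX^\dagger$ divided by its trace. Its counterpart here is built from

$$
P=XY^\dagger/\sqrt N,\qquad \tau=\operatorname{Tr}P .
$$

Let $\mathbb E_0$ be the Gaussian expectation, and define biased expectations

$$
\mathbb E_k[\,\cdot\,]=Z_k^{-1}\,\mathbb E_0\big[|\tau|^{2k}\,\cdot\,\big],\qquad Z_k=\mathbb E_0|\tau|^{2k}.
$$

Put $q=|z|^2$ and $\pi_k=(1-q)^2kq^{k-1}$ for $k\ge1$. These weights sum to one.

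**Lemma 1.** *Conditionally on the eigenvalue $z$, the matrix $\rho_A$ has exactly the law of $P/\tau$ under a mixture $\mathbb E=\sum_{k\ge1}p_k\mathbb E_k$. Uniformly in $k$,*

$$
p_k=\pi_k\big(1+O(k^2/N)\big). \tag{6}
$$

*Proof.* Set $G=\sqrt NH$, $y=\sqrt Nz$, $\xi=|y|^2=Nq$ and $c=|v^\dagger u|^2$. Choose unitary completions $(u,U)$ and $(v,V)$ that depend smoothly on the lines $[u]$ and $[v]$ outside a null set. Then

$$
G=y+VTU^\dagger
$$

with $T$ of size $N-1$. Almost every $G$ has exactly one such representation $(y,[u],[v],T)$ for each eigenvalue. Differentiating gives

$$
\begin{aligned}
v^\dagger dG\,u&=(v^\dagger u)\,dy,\\
V^\dagger dG\,u&=-T\,(U^\dagger du)+(V^\dagger u)\,dy,\\
v^\dagger dG\,U&=-(dv^\dagger V)\,T+(v^\dagger U)\,dy,\\
V^\dagger dG\,U&=dT+(\text{terms in }dy,du,dv).
\end{aligned}
$$

The forms $U^\dagger du$ and $V^\dagger dv$ give the uniform measures on lines. The system is triangular, so the real Jacobian is $c\,|\det T|^4$.

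The first row and column of the unitary matrix $(v,V)^\dagger(u,U)$ together have squared norm $2-c$. Hence, in Hilbert–Schmidt norm,

$$
\|G\|_2^2=\xi(2-c)+\|T+yV^\dagger U\|_2^2 .
$$

Moreover $U^\dagger VV^\dagger U=\mathbb 1-U^\dagger vv^\dagger U$, so $V^\dagger U$ has singular values $\sqrt c,1,\dots,1$. Integrate out $T$ against the weight $e^{-\|G\|_2^2}$. The resulting joint density is continuous, which defines the conditioning at every $z$. Relative to two independent uniform lines, the conditional density of $([u],[v])$ is proportional to

$$
c\,e^{\xi c}Q(c),\qquad Q(c)=\mathbb E_{G'}\big|\det\big(G'+\sqrt\xi\operatorname{diag}(\sqrt c,1,\dots,1)\big)\big|^4, \tag{7}
$$

where $G'$ is a standard complex Gaussian matrix of size $N-1$.

Let $C_j$ be the cofactors of the first row of this determinant, and let $\Sigma=\sum_j|C_j|^2$. They do not involve $c$. Given the other rows, the determinant is a complex Gaussian with mean $\sqrt{\xi c}\,C_1$ and variance $\Sigma$. Therefore $Q(c)=Q_0+Q_1\xi c+Q_2\xi^2c^2$, with

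$$
Q_0=2\,\mathbb E_{G'}\Sigma^2,\qquad Q_1=4\,\mathbb E_{G'}\Sigma|C_1|^2,\qquad Q_2=\mathbb E_{G'}|C_1|^4 . \tag{8}
$$

A short estimate, proved in the supplemental material, shows that $Q_1/Q_0$ and $Q_2/Q_0$ are $O(1/N)$.

Now expand (7) in powers of $c$. All coefficients are nonnegative. For independent uniform lines, $c$ is $\mathrm{Beta}(1,N-1)$, with $k$th moment $k!/[N(N+1)\cdots(N+k-1)]$. So (7) is a mixture of the laws with density proportional to $c^k$, with weights

$$
p_k\propto\pi_k\Big[1+(k-1)\frac{Q_1}{Q_0}+(k-1)(k-2)\frac{Q_2}{Q_0}\Big]\prod_{j=0}^{k-1}\frac{N}{N+j}.
$$

The product lies in $[1-k^2/N,1]$, and (6) follows.

Finally, under $\mathbb E_0$ the vectors $u=X/\|X\|_2$ and $v=Y/\|Y\|_2$ in $\mathbb C^n\otimes\mathbb C^m$ are uniform, and independent of each other and of the norms. They give $\rho_A=P/\tau$ and $|\tau|^2=c\,\|X\|_2^2\|Y\|_2^2/N$. Biasing by $|\tau|^{2k}$ therefore biases their law by $c^k$. ∎

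The change of variables is a two-sided version of the partial Schur decomposition [5,12]; see also the Kac–Rice approach of [13]. The form of (7) agrees with the density that Fyodorov obtained by supersymmetry [5, Theorem 2.3]. We do not need the values of its coefficients.

Under $\mathbb E_0$ and given $X$, the trace $\tau$ is a centered complex Gaussian of variance $\|X\|_2^2/N$. Thus $|\tau|^2$ has the law of $\gamma_1\gamma_N/N$. Biasing by a power shifts the Gamma parameters, so

$$
|\tau|^2\overset{d}{=}\frac{\gamma_{k+1}\gamma_{N+k}}{N}\ \text{ under }\mathbb E_k,\qquad 
\frac{Z_k}{Z_{k-1}}=\frac{k(N+k-1)}{N}\in[1,k^2]. \tag{9}
$$

The limiting mixture of the variables $\gamma_{k+1}$ has density

$$
\sum_{k\ge1}\pi_k\frac{t^ke^{-t}}{k!}=(1-q)^2\,t\,e^{-(1-q)t}, \tag{10}
$$

which is the density of $R^{-2}$. By (6), the weights $p_k$ decay geometrically, uniformly in $N$, so any estimate polynomial in $k$ can be summed against them. In particular, under $\mathbb E$,

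$$
|\tau|^{-1}\to R\ \text{ in law},\qquad \mathbb E|\tau|^{2l}=O_l(1)\ \text{ for each integer }l\ge-1. \tag{11}
$$

*Proof of (a).* Choose the phases so that $v=\sqrt c\,u+\sqrt{1-c}\,w$ with $w\perp u$, the common phase being uniform. By (7), $(u,w)$ is a Haar orthonormal pair independent of $c$. We have

$$
\frac{|u\rangle\langle v|}{\langle v|u\rangle}=|u\rangle\langle u|+R_N\sqrt N\,|u\rangle\langle w|,\qquad R_N=\sqrt{\frac{1-c}{Nc}} .
$$

In the $k$th component of the mixture, $c$ is $\mathrm{Beta}(k+1,N-1)$, so $Nc\to\gamma_{k+1}$ in law. By (10), $R_N\to R$ in law.

Realize the pair by Gram–Schmidt from new, unbiased Gaussian matrices $X,Y$ independent of $c$. That is, $u=X/\|X\|_2$ and $w=Y'/\|Y'\|_2$, where $Y'=Y-u\operatorname{Tr}(u^\dagger Y)$. Regarding $u$ as an $n\times m$ matrix, put $K=(n\,uu^\dagger)^{1/2}$ and $M=K^{-1}uY^\dagger$. The rows of $K^{-1}u$ are orthogonal with squared length $1/n$, so $M$ is Ginibre. Taking the partial trace,

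$$
\rho_A=\frac{K^2}{n}+R_N\frac{\sqrt N}{\|Y'\|_2}\Big(KM-\frac{\operatorname{Tr}KM}{n}K^2\Big).
$$

We use the standard bound $\|XX^\dagger/m-\mathbb 1\|=O_{\mathbb P}(\sqrt{n/m})$ for $n\le m$ (see [14, Sec. 4.6], applied to the stacked real and imaginary parts). Its square case gives $\|M\|=O_{\mathbb P}(1)$. Both $\|X\|_2^2/N$ and $\|Y'\|_2^2/N$ equal $1+O_{\mathbb P}(N^{-1/2})$. Hence $\|K-\mathbb 1\|\le\|K^2-\mathbb 1\|=O_{\mathbb P}(\sqrt{n/m})$, and (1) follows. ∎

*Entanglement Spectrum.*—From now on, $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $P$, and $\nu=m-n$. Let $\omega$ be the rotation-invariant probability measure on $\mathbb C$ under which $|\lambda|^2$ has the law of $\gamma_1\gamma_{\nu+1}/N$. Osborn's formula [11] (see also [15, Theorem 2]) states that under $\mathbb E_0$ the joint law of the eigenvalues is proportional to

$$
\prod_{i<j}|\lambda_i-\lambda_j|^2\prod_i\omega(d\lambda_i). \tag{12}
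$$

The normalized monomials $\phi_j=\lambda^j/\|\lambda^j\|$ are orthonormal in $L^2(\omega)$. For a set $J$ of $n$ nonnegative integers, listed in increasing order, define the Slater determinant

$$
|J\rangle=(n!)^{-1/2}\det\big(\phi_j(\lambda_i)\big)_{i\le n,\;j\in J}.
$$

Then (12) is the position distribution of $n$ fermions filling the levels $J_0=\{0,\dots,n-1\}$. As in Kostlan's description of Ginibre moduli [16], each level has a simple law. Under $|\phi_j|^2\omega$ the phase is uniform, and

$$
|\lambda|^2\overset d=\frac{\gamma_{j+1}}{n}\cdot\frac{\gamma_{j+\nu+1}}{m}. \tag{13}
$$

*Proof of (b).* Let $g$ be real, bounded and continuous, and let $\Pi$ project onto the filled levels. Under $\mathbb E_0$, the one-body observable $\sum_ig(\lambda_i)$ has mean $\sum_{j<n}\int g|\phi_j|^2d\omega$ and variance

$$
\operatorname{Tr}\Pi g^2-\operatorname{Tr}\Pi g\Pi g\le n\|g\|_\infty^2 .
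$$

When $j/n\to s$, the variable (13) tends in probability to $s(1-\alpha+\alpha s)$. So the empirical distribution of the $\lambda_i$ converges in probability to the rotation-invariant law with $|\lambda|^2=s(1-\alpha+\alpha s)$, where $s$ is uniform on $[0,1]$. Its density is (2) with $R=1$, a limit known from [17].

The same convergence holds under the mixture. Indeed, Cauchy–Schwarz gives $\mathbb E_k\mathbf 1_{\mathcal E}\le Z_k^{-1}(Z_{2k}\,\mathbb E_0\mathbf 1_{\mathcal E})^{1/2}$ for every event $\mathcal E$. By (9), events of vanishing probability under $\mathbb E_0$ have vanishing probability under each $\mathbb E_k$, and hence under $\mathbb E$.

The eigenvalues of $\rho_A$ are $\lambda_i/\tau$. The limit just found is deterministic and rotation invariant, so (11) and Slutsky's theorem give (2). Averaging over $\gamma_2$ gives (3). ∎

The two extreme ratios are

$$
\mu_0(x)=\frac{2-e^{-1/x^2}(2+2x^{-2}+x^{-4})}{\pi},\qquad 
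\mu_1(x)=\frac1{2\pi x}\int_0^{x^{-2}}t^{3/2}e^{-t}\,dt .
$$

The first is the spectrum of [2]. The second describes the equal bipartition, which was left open there. Both decay like $x^{-6}$.

*Page Curve.*—As in derivations of Page's formula [1,18], we separate the normalization:

$$
S=\log|\tau|-\frac F\tau,\qquad F=\sum_i\lambda_i\log|\lambda_i| . \tag{14}
$$

The first term is described by (9). For the second, observe that the eigenvalue law under $\mathbb E_k$ comes from the wave function

$$
\Psi_k=\tau^k|J_0\rangle,\qquad \|\Psi_k\|^2=Z_k .
$$

Multiplying by $\tau^k$ disturbs only the levels near the Fermi surface, as is familiar from quantum Hall edge states [19]. We will see that $\log|\lambda|$ has almost zero mean on those levels.

**Lemma 2.** *For all $k\ge1$ and $2\le n\le m$, with an absolute implicit constant,*

$$
\Big|\mathbb E_k\frac F\tau\Big|\le\frac{k^2}{n},\qquad 
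\mathbb E_k\Big|\frac F\tau\Big|^2=\frac1{4k}+O\Big(\frac{k^4\log n}{n}\Big). \tag{15}
$$

*Proof.* By (13), $\lambda\phi_{j-1}=a_j\phi_j$ with $a_j=\sqrt{j(j+\nu)/N}$. The mean and variance of $\log|\lambda|$ in level $j$ are

$$
\kappa_j=\frac{\psi(j+1)+\psi(j+\nu+1)-\log N}{2},\qquad 
\sigma_j^2=\frac{\psi'(j+1)+\psi'(j+\nu+1)}{4}.
$$

Put $\chi_j=\sigma_j^{-1}(\log|\lambda|-\kappa_j)\phi_j$. The functions $\phi_j$ and $\chi_j$ together are orthonormal, because different $j$ have different angular momenta and $\chi_j\perp\phi_j$ by the choice of $\kappa_j$. They satisfy

$$
\lambda\log|\lambda|\;\phi_{j-1}=a_j\kappa_j\,\phi_j+a_j\sigma_j\,\chi_j . \tag{16}
$$

Multiplication by a sum $\sum_if(\lambda_i)$ acts on a Slater determinant one column at a time. Call $j$ a *move* for $J$ if $j-1\in J$ and $j\notin J$, and let $J^j$ be $J$ with $j-1$ replaced by $j$. Then

$$
\tau|J\rangle=\sum_{\text{moves }j}a_j|J^j\rangle .
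$$

There are no signs, since a move preserves the order of the levels. Thus $\Psi_{k-1}=\sum_Jb_J|J\rangle$ with $b_J\ge0$, where $J$ runs over the sets reached from $J_0$ in $k-1$ moves. By (16), $F\Psi_{k-1}=\Phi+\Xi$, with

$$
\Phi=\sum_J\sum_{\text{moves }j}b_Ja_j\kappa_j|J^j\rangle,\qquad 
\Xi=\sum_J\sum_{j-1\in J}b_Ja_j\sigma_j|J;j\rangle .
$$

Here $|J;j\rangle$ is $|J\rangle$ with $\phi_{j-1}$ replaced by $\chi_j$. Its set of orbitals determines $(J,j)$. These determinants are therefore orthonormal, and orthogonal to every $|J'\rangle$. Consequently,

$$
\mathbb E_k\frac F\tau=\frac{\langle\Psi_k|\Phi\rangle}{Z_k},\qquad 
\mathbb E_k\Big|\frac F\tau\Big|^2=\frac{\|\Phi\|^2+\|\Xi\|^2}{Z_k}. \tag{17}
$$

We first bound $\Phi$. A move raises the highest filled level by at most one and lowers the lowest empty level by at most one. So every move appearing in $\Phi$ has $j\ge1$ and $|j-n|<k$, which imply $n\le j+k-1\le jk$. From $\log j\le\psi(j+1)\le\log(j+1)$ we obtain

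$$
-\frac{k^2}{n}\le-\frac kj\le\psi(j+1)-\log n\le\frac kn .
$$

The same holds with $(j+\nu,m)$ in place of $(j,n)$, so $|\kappa_j|\le k^2/n$. Deleting the factors $\kappa_j$ from $\Phi$ gives $\Psi_k$, and all $b_Ja_j$ are nonnegative. Hence

$$
\|\Phi\|\le\frac{k^2}{n}\|\Psi_k\|, \tag{18}
$$

which proves the first claim.

For $\Xi$, the inequalities $1/(j+1)\le\psi'(j+1)\le1/j$ give

$$
0\le(2j+\nu)-4Na_j^2\sigma_j^2\le\frac{2j+\nu}{j+1}\le 2+\frac{m}{j+1}.
$$

Summed over $n$ distinct positive integers $j$, the right side is at most $2n+m\log(n+1)$. Each move adds one to the sum of the filled levels, so $\sum_{j-1\in J}(2j+\nu)=N+n+2k-2$. It follows that

$$
\|\Xi\|^2=\sum_Jb_J^2\sum_{j-1\in J}a_j^2\sigma_j^2=Z_{k-1}\Big[\frac14+O\Big(\frac{k+\log n}{n}\Big)\Big].
$$

Inserting this, (9) and (18) into (17) proves the second claim. ∎

*Proof of (c).* By (9), $\mathbb E_k\log|\tau|=\frac12\psi(k+1)+O(k/N)$. Average (14) over the mixture and use (6), (10) and (15):

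$$
\mathbb ES=\frac12\sum_k\pi_k\psi(k+1)+O(1/n)=-\mathbb E\log R+O(1/n).
$$

This is (4), since $\mathbb E\log\gamma_2=\psi(2)=1-\gamma$.

For the variance, (11) and (15) give

$$
\operatorname{Var}\log|\tau|\to\frac{\psi'(2)}4=\frac{\pi^2-6}{24},\qquad 
\mathbb E\frac F\tau\to0,\qquad 
\mathbb E\Big|\frac F\tau\Big|^2\to\sum_k\frac{\pi_k}{4k}=\frac{1-q}{4}.
$$

It remains to show that the cross term vanishes. For each fixed integer $l\ge0$, by (9) and (15),

$$
\mathbb E\Big[|\tau|^{2l}\frac F\tau\Big]=\sum_kp_k\frac{Z_{k+l}}{Z_k}\,\mathbb E_{k+l}\frac F\tau\longrightarrow0 .
$$

We may therefore subtract any polynomial $g(|\tau|^2)$ from $\log|\tau|$. Cauchy–Schwarz, with the uniform integrability supplied by (11), gives

$$
\limsup\Big|\mathbb E\Big[\frac F\tau\log|\tau|\Big]\Big|^2\le\frac14\,\mathbb E\big|\log R^{-1}-g(R^{-2})\big|^2 .
$$

The right side can be made arbitrarily small, because the Laguerre polynomials are complete in $L^2$ of the Gamma law (10). This proves (5). ∎

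At $z=0$ the mean is explicit in every dimension. There $p_1=1$ and the only move from $J_0$ is $j=n$, so $\Phi=\kappa_n\Psi_1$. With $h_r=1+\frac12+\dots+\frac1r$, Eqs. (9), (14) and (17) give

$$
\mathbb ES\big|_{z=0}=\tfrac12\big(1+h_{N_AN_B}-h_{N_A}-h_{N_B}\big).
$$

*Discussion.*—The proof shows why the Page curve is flat. The mean of $F/\tau$ involves only levels near the Fermi surface, and these lie near $|\lambda|=1$ whatever the ratio $N_A/N_B$. What remains of the mean entropy is $\log|\tau|$. At large $N$ this is determined by the overlap of the left and right eigenvectors, which does not depend on the bipartition. This explains the numerical observation in [2] that (4) stays accurate at $N_A=N_B$, although the spectrum changes.

Ref. [2] also presents evidence of universality for non-Gaussian matrices and of similar behavior in the non-Hermitian SYK model. Our argument relies on the Gaussian weight and does not address those conjectures, or energies at the edge $|z|=1$.

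---

# Supplemental Materials

## The Coefficients of $Q$

We prove that the coefficients (8) satisfy $Q_1/Q_0=O(1/N)$ and $Q_2/Q_0=O(1/N^2)$.

Let $G_d$ be a $d\times d$ standard complex Gaussian matrix, and put $D_d=\mathbb E|\det(y-G_d)|^4$, which depends only on $\xi=|y|^2$. Then $Q(1)=D_{N-1}$ and $Q_2=D_{N-2}$. The moments $D_d$ are known [20], and can be computed as follows.

The eigenvalues $\zeta_a$ of $G_d$ have density proportional to $|\Delta(\zeta)|^2\prod_ae^{-|\zeta_a|^2}$, where $\Delta$ is the Vandermonde determinant [10]. Up to sign, $\Delta(\zeta)\prod_a(y-\zeta_a)^2$ is the determinant with rows $(y^l)$, $(ly^{l-1})$ and $(\zeta_a^l)$, where $0\le l\le d+1$. Expand it along the first two rows. Columns $i<j$ contribute $\pm(j-i)y^{i+j-1}$ times a minor in $\zeta$. These minors are orthogonal for the standard Gaussian measure, with squared norms $d!\prod_{l\ne i,j}l!$. Dividing by $\|\Delta\|^2=d!\prod_{l<d}l!$ gives

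$$
D_d=d!\,(d+1)!\sum_{0\le i<j\le d+1}\frac{(j-i)^2\,\xi^{i+j-1}}{i!\,j!}.
$$

The sum is nondecreasing in $d$, so $D_d\ge d^2D_{d-1}$.

Cauchy–Schwarz in (8) gives $Q_1\le\sqrt{8Q_0Q_2}$. Therefore

$$
(N-1)^2Q_2\le Q(1)=Q_0+Q_1\xi+Q_2\xi^2\le\big(\sqrt{2Q_0}+\xi\sqrt{Q_2}\big)^2 .
$$

Since $\xi=Nq$, we get $\sqrt{2Q_0/Q_2}\ge N(1-q)-1$. As $q<1$, this shows $Q_2/Q_0=O(1/N^2)$, and then $Q_1/Q_0\le\sqrt{8Q_2/Q_0}=O(1/N)$. ∎

## On the Value of the Variance

This comparison is not used in the proofs. The variance in [2] is computed for the model $\mathbb 1/n+RM$. That matrix has trace $1+R\operatorname{Tr}M$, where $\operatorname{Tr}M$ is a standard complex Gaussian, so its trace fluctuates at order one. Its entropy then contains a term $-R\log R\,\operatorname{Tr}M$, which is absent for a state of unit trace.

Accordingly, the formula of [6] as applied in [2] gives the conditional variance $R^2(\frac14+\log^2R)$. The first part has mean $(1-|z|^2)/4$ and agrees with (5). At $z=0$ the second part has mean

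$$
\frac14\int_0^\infty e^{-t}\log^2t\,dt=\frac14\Big(\gamma^2+\frac{\pi^2}{6}\Big)\approx0.495 .
$$

This is the difference between the value $0.906$ in [2] and the value $0.411$ given by (5). The conclusion of [2] that the entropy is not self-averaging is unchanged.
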